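\documentclass{article}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{tikz}

\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newcommand{\code}[1]{\langle #1\rangle}
\newcommand{\by}[1]{\overset{(\ref{#1})}{\Rightarrow}}

\title{A Short Lower Bound for Conjunctive Query Entailment over Linear Multi-Head Rules with Transitivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider entailment of conjunctive queries under linear tuple generating dependencies (TGDs) and transitivity assertions over a binary signature, where the ontology is part of the input. The problem is decidable for single-head TGDs \cite{baget}. For multi-head TGDs, Feier, Gogacz and Murlak \cite{fgm} obtained Ackermann-hardness by encoding lossy counter machines. We give a simpler proof, in which the query is a single cycle that stores a lossy channel. The reduction takes polynomial time, uses a two-atom query and a two-fact database, and also yields hyper-Ackermann-hardness.
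\end{abstract}

\section{Proof of the lower bound}

Our starting point is reachability in lossy channel systems with one channel. Such a system has a finite set $\mathcal Q$ of states, a finite set $M$ of messages, write transitions $p\xrightarrow{!m}q$, and read transitions $p\xrightarrow{?m}q$. Configurations are pairs $(p,u)\in\mathcal Q\times M^*$. A write leads from $(p,u)$ to $(q,um)$, and a read from $(p,mu)$ to $(q,u)$. At any moment a loss may delete any letter from the channel. Given a system and states $q_I,q_F$, call a configuration \emph{reachable} if some run leads to it from $(q_I,\varepsilon)$. Deciding whether $(q_F,\varepsilon)$ is reachable is Ackermann-hard \cite{lcs}, and even hard for the hyper-Ackermannian class $\mathbf F_{\omega^\omega}$ \cite{ordinal}.\footnote{See \cite[Sections 2 and 6]{schmitz} for these classes and for the one-channel problem. Asking for an empty channel at both ends is no restriction: fresh states can write the initial contents and read the final contents.} This is the only outside result we use.

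A TGD is \emph{linear} if its body is a single atom. We write $D,\mathcal T\models Q$ if the Boolean conjunctive query $Q$ holds in all models, finite or infinite, of the database $D$ and the ontology $\mathcal T$.

\begin{theorem}
Deciding $D,\mathcal T\models Q$, where the input ontology $\mathcal T$ consists of linear multi-head TGDs and transitivity assertions over a binary signature, is Ackermann-hard and even $\mathbf F_{\omega^\omega}$-hard. This holds already when $D$ and $Q$ have two atoms each.
\end{theorem}

The strategy comes from \cite{fgm}: a lossy machine is run by rewriting the query backwards, and transitivity supplies copies of atoms. There the query is a star with a path for each of $k$ counters and one for the state, the state predicates carry $k$ parity bits, and the argument relies on a special property of the hard instances. Storing a channel on a cycle removes all three ingredients. Rewriting queries becomes rewriting words, and one invariant covers all unintended rule applications. Viewing a queue as a circular tape is folklore, and protecting messages from duplication by separators is a known device for unreliable channels \cite{unreliable}.

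\paragraph{Backward rewriting.}
We treat binary predicates as letters and structures as edge-labelled directed graphs. A \emph{cyclic word} is a nonempty word taken up to rotation. We identify it with the conjunctive query stating that some closed walk has this label.

A \emph{rule} $r\Rightarrow\ell$, where $r$ and $\ell$ are nonempty words, rewrites any cyclic word $rv$ into $\ell v$. Its TGD goes the other way: whenever there is a walk labelled $\ell$ from $x$ to $y$, there is also one labelled $r$. The following is a cyclic form of the well-known link between path constraints and string rewriting \cite{paths}.

\begin{lemma}
Let $\mathcal T$ consist of the TGDs of a finite set of rules, let $D$ be a database, and let $v$ be a cyclic word. Then $D,\mathcal T\models v$ if and only if $v\Rightarrow^* w$ for some cyclic word $w$ that holds in $D$.
\end{lemma}

\begin{proof}
For each rule $r\Rightarrow\ell$, an $\ell$-walk in a model of $\mathcal T$ can be replaced with an $r$-walk having the same endpoints. This gives the `if' direction.

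For the converse, chase $D$: repeatedly pick a rule $r\Rightarrow\ell$ and an $\ell$-walk, and add an $r$-path with the same endpoints and fresh inner nodes. If the choices are fair, the limit is a model of $D$ and $\mathcal T$, so $v$ holds after finitely many steps. It remains to show that a cyclic word that holds after a step rewrites into one that holds before it. Each fresh node has one incoming and one outgoing edge, so a closed walk consists of old edges and complete traversals of the new path. Replace every such traversal with the chosen $\ell$-walk. The resulting closed walk uses only old edges, and its label is obtained by zero or more applications of $r\Rightarrow\ell$.
\end{proof}

\paragraph{Configurations.}
Fix a lossy channel system. We use two disjoint sets of letters. The set of \emph{channel letters} is $\Gamma=M\cup\{\#\}$, where $\#$ is a fresh separator. The set $C$ of \emph{control letters} consists of the states and the write transitions. For $u=m_1\cdots m_n$ let
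\[
\code u=\#\,m_1\,\#\cdots m_n\,\#,\qquad\text{in particular }\code\varepsilon=\#.
\]
The configuration $(p,u)$ is encoded by the cyclic word $p\code u$. The state thus sits between the two ends of the channel (Figure~\ref{fig:cycles}). Our query is $Q_I=q_I\#$, that is, $\exists x,y\; q_I(x,y)\wedge\#(y,x)$. Our database is $D_F=\{q_F(d,e),\,\#(e,d)\}$, where $d$ and $e$ are distinct constants.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,v/.style={draw,circle,inner sep=2pt}]
\node[v] (a) at (-4.8,0) {};
\node[v] (b) at (-2.8,0) {};
\draw[->] (a) to[bend left=50] node[above] {$q_I$} (b);
\draw[->] (b) to[bend left=50] node[below] {$\#$} (a);

\node[v] (h1) at (120:1.1) {};
\node[v] (h2) at (60:1.1) {};
\node[v] (h3) at (0:1.1) {};
\node[v] (h4) at (-60:1.1) {};
\node[v] (h5) at (-120:1.1) {};
\node[v] (h6) at (180:1.1) {};
\draw[->] (h1) -- node[above] {$p$} (h2);
\draw[->] (h2) -- node[right] {$\#$} (h3);
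\draw[->] (h3) -- node[right] {$m_1$} (h4);
\draw[->] (h4) -- node[below] {$\#$} (h5);
\draw[->] (h5) -- node[left] {$m_2$} (h6);
\draw[->] (h6) -- node[left] {$\#$} (h1);

\node[v] (d) at (2.8,0) {};
\node[v] (e) at (4.8,0) {};
\draw[->] (d) to[bend left=50] node[above] {$q_F$} (e);
\draw[->] (e) to[bend left=50] node[below] {$\#$} (d);
\end{tikzpicture}
\caption{The query $Q_I$, the encoding of $(p,m_1m_2)$, and the database $D_F$.}
\label{fig:cycles}
\end{figure}

\paragraph{Rules.}
Every letter $b$ has an \emph{output} $\overline b\in\Gamma$. A channel letter outputs itself, a state outputs $\#$, and a write transition outputs its message. The output $\overline w$ of a word $w$ is taken letter by letter.

Each rule below is shown next to its TGD. For all $a\in\Gamma$ and $b\in\Gamma\cup C$ we take
\begin{align}
b&\Rightarrow bb, & b(x,z)\wedge b(z,y)&\longrightarrow b(x,y), \label{copy}\\
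ab&\Rightarrow\overline b, & \overline b(x,y)&\longrightarrow\exists z\;\; a(x,z)\wedge b(z,y). \label{out}
\end{align}
For each read transition $p\xrightarrow{?m}q$ we take
\begin{align}
pm\#&\Rightarrow q, & q(x,y)&\longrightarrow\exists z,z'\;\; p(x,z)\wedge m(z,z')\wedge\#(z',y). \label{read}
\end{align}
For each write transition $t=(p\xrightarrow{!m}q)$ we take
\begin{align}
p\#&\Rightarrow t, & t(x,y)&\longrightarrow\exists z\;\; p(x,z)\wedge\#(z,y), \label{start}\\
t\#&\Rightarrow q, & q(x,y)&\longrightarrow\exists z\;\; t(x,z)\wedge\#(z,y). \label{finish}
\end{align}
The TGDs \eqref{copy} are transitivity assertions and all the others are linear. Together they form an ontology $\mathcal T$, computable in polynomial time. The theorem follows once we establish that
\[
(q_F,\varepsilon)\text{ is reachable}\quad\text{if and only if}\quad D_F,\mathcal T\models Q_I .
\]

\paragraph{From a run to a rewriting.}
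We simulate each kind of step, using that $\code u$ begins and ends with $\#$. A labelled arrow stands for one or more applications of the indicated rule. A loss of $m$ is simulated on the factor $\#m\#$ by $\#m\#\by{out}m\#\by{out}\#$. A read $p\xrightarrow{?m}q$ is simulated by
\[
p\code{mu}=p\#m\code u\by{out}pm\code u\by{copy}pm\#\code u\by{read}q\code u .
\]
For a write $t=(p\xrightarrow{!m}q)$, we first change the state, leaving a copy of $t$ behind:
\[
p\code u\by{copy}p\#\#\code u\by{start}t\#\code u\by{copy}tt\#\code u\by{finish}tq\code u .
\]
Since the word is cyclic, this copy stands at the back of the channel, where we turn it into a message:
\[
tq\code u=\code u tq\by{copy}\code u\#tq\by{out}\code u mq\by{copy}\code u mmqq\by{out}\code u m\#q=q\code{um}.
\]
Hence a run to $(q_F,\varepsilon)$ gives $Q_I\Rightarrow^*q_F\#$, and the lemma yields $D_F,\mathcal T\models Q_I$.

\paragraph{From a rewriting to a run.}
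Now let $D_F,\mathcal T\models Q_I$. By the lemma there is a derivation $Q_I\Rightarrow^*(q_F\#)^k$ for some $k\geq1$. A rule produces a control letter only if its left side contains one, and the same is true of channel letters. As the last word of the derivation contains letters of both kinds, so do all earlier ones.

For $u=m_1\cdots m_n$ consider the language
\[
K(u)=\#^*\,m_1^*\,\#^*\cdots m_n^*\,\#^*,\qquad\text{in particular }K(\varepsilon)=\#^*.
\]
It is closed under doubling a letter, deleting a letter, and appending $\#$. Define the \emph{state of} a control letter to be the letter itself if it is a state, and its target if it is a write transition. We claim that every cyclic word of the derivation satisfies the following invariant.
\begin{quote}
It has a rotation $w\in\Gamma^+C^+$ such that $\overline w\in K(u)$ for some reachable configuration $(p,u)$, where $p$ is the state of the last letter of $w$.
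\end{quote}
For $Q_I$ take $w=\#q_I$ and the configuration $(q_I,\varepsilon)$. Suppose that $w$ and $(p,u)$ witness the invariant, and consider the next step of the derivation.

\smallskip
\emph{Case 1: rule \eqref{copy} or \eqref{out}.} Since $w$ ends with a control letter, the rewritten factor does not wrap around the end of $w$. Let $w'$ be the result of rewriting it in place. Rule \eqref{out} cannot consume the last letter, because then no control letter would remain. So $w'\in\Gamma^+C^+$ has the same last letter as $w$, and $\overline{w'}$ is $\overline w$ with one letter doubled or deleted. We keep the configuration $(p,u)$.

\smallskip
The remaining rules have the form $cs\Rightarrow c'$ with $c,c'\in C$ and $s\in\Gamma^+$. On the cycle, the only control letter followed by a channel letter is the last letter of $w$. Thus $w=svc$ for some $v\in\Gamma^*C^*$, and the next word is $w'=vc'$. It contains a channel letter, so $w'\in\Gamma^+C^+$. By closure under deletion, $s\overline v$ and $\overline v$ belong to $K(u)$.

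\smallskip
\emph{Case 2: rule \eqref{read}.} We have $m\#\overline v\in K(u)$, where $u=m_1\cdots m_n$. The initial $m$ is matched in a block $m_i^*$ with $m_i=m$, and the following $\#$ is matched after that block. Hence $\overline v\in K(u')$ for $u'=m_{i+1}\cdots m_n$, and so $\overline{w'}=\overline v\#\in K(u')$. The configuration $(q,u')$ is reached from $(p,u)$ by losing $m_1,\dots,m_{i-1}$ and reading $m$.

\smallskip
\emph{Case 3: rule \eqref{start}.} Here $\overline{w'}=\overline v m\in K(um)$, and the state of $t$ is $q$. The configuration $(q,um)$ is reached from $(p,u)$ by the write $t$.

\smallskip
\emph{Case 4: rule \eqref{finish}.} Here $\overline{w'}=\overline v\#\in K(u)$, and the letters $t$ and $q$ have the same state. We keep the configuration.

\smallskip
The invariant therefore holds for $(q_F\#)^k$, whose only control letter is $q_F$. So some configuration $(q_F,u)$ is reachable, and losing all its messages leads to $(q_F,\varepsilon)$. This proves the theorem. \qed

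\end{document}
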